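# Communication Lower Bounds for Sparse Matrix Multiplication Within $O(N^{1/7})$ of Optimal on Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinh, Goyal, Kimmerer, Demmel and Zhang recently used entropy inequalities to compute instance-specific communication lower bounds for sparse matrix multiplication (SpGEMM). We show that, with the sparsity statistics they develop, these bounds can be too small by a factor $\Omega(N^{1/4}/\log N)$, where $N$ counts the nonzeros of the inputs and the output.

In the same model (classical algorithms without recomputation), we give a deterministic polynomial-time lower bound that is within $O(N^{1/7})$ of the optimum for every sparsity structure and memory size. We also construct a schedule within that factor of the bound. The polynomial has very large degree. A simpler method attains $\tilde O(N^{1/6})$ in time $\tilde O(NF^2)$, where $F$ is the number of flops. If one operand is dense, the factor improves to $O(N^{1/8+\varepsilon})$ for any fixed $\varepsilon>0$. The same factors hold for per-processor communication volume in the shared-memory parallel model.

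## 1 Introduction

Sparse matrix products are central to graph algorithms and scientific computing, and their cost is usually dominated by data movement. A communication lower bound tells an implementer how much of this cost is unavoidable. If a program is far above the bound, however, either the program or the bound may be at fault. To limit the second possibility one needs a guarantee that the bound is close to the optimum for the matrices at hand.

Existing bounds leave a large gap. The hypergraph bound of Ballard et al. [3] is tight, but no efficient way to evaluate it is known. The classical bound $\Omega(N+F/\sqrt M)$, for a fast memory of $M$ words, is easy to evaluate but can be off by about $N^{1/4}$. The entropic bounds of Dinh et al. [8] are computable and depend on the sparsity structure, but they carry no tightness guarantee.

This paper gives what are, to our knowledge, the first polynomial-time bounds for general SpGEMM whose worst-case gap is polynomially smaller than $N^{1/4}$. Our contributions are the following.

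- We compute a serial lower bound and a schedule that differ by $O(N^{1/7})$ on every instance. The factor is $\tilde O(N^{1/6})$ in time $\tilde O(NF^2)$, and $O(N^{1/8+\varepsilon})$ when one operand is dense (Theorem 3.4).
- We obtain the same factors for the maximum per-processor volume, for every number of processors (Theorem 3.5).
- We prove that the serial program of [8], with its dimension, nonzero, degree, reduction-count and spectral constraints, is always $O(N+F/\sqrt M)$. On some instances each of our bounds exceeds it by a polynomial factor (Section 5).

The $N^{1/7}$ and $N^{1/8+\varepsilon}$ algorithms are polynomial but far from practical.

## 2 Background and Motivation

### 2.1 Problem and machine model

We use the model of [8]. The product $C=AB$ is computed by executing $C[i,k]\mathrel{+}=A[i,j]B[j,k]$ exactly once, in any order, for each triple in
$$\mathcal F=\{(i,j,k):A[i,j]\ne0,\ B[j,k]\ne0\}.$$
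Let $F=|\mathcal F|\ge1$. We discard input entries that no flop uses and put $N=\operatorname{nnz}A+\operatorname{nnz}B+\operatorname{nnz}C$.

Each of $P$ processors has an initially empty fast memory of $M\ge3$ words. Inputs start in a shared slow memory and outputs must end there. A flop needs its two operands and a partial sum of its output in fast memory. Each word loaded or stored costs 1, and nothing else is charged.

We write $Q^*$ for the optimal cost when $P=1$, and $Q^*_{\max}$ for the optimal maximum cost per processor. The symbols $\tilde O$, $\lesssim$ and $\gtrsim$ hide factors polylogarithmic in $N$, and $\lg=\log_2$.

### 2.2 Prior Work

The bound $\Omega(F/\sqrt M)$ goes back to Hong and Kung [11], and $Q^*\ge N$ is immediate. For $M\le N$, schedules of cost $O(F)$ and $\tilde O(N^{3/2}/\sqrt M)$ are available (compare [12, 13]). The classical bound is therefore within $\tilde O(\min\{\sqrt M,\sqrt{N/M}\})\le\tilde O(N^{1/4})$ of the optimum.

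The tight results of Pagh and Stöckel [13] and of Greiner and Jacob [10] concern the worst matrices with given parameters. Those of [2] concern random matrices and sparsity-independent algorithms. Ballard et al. [3] characterize the cost of each instance as a minimum over hypergraph partitions. Dinh et al. [8] replace that minimization by a small program over the entropies of one random flop and the segment executing it.

Finding a good segment is a dense subhypergraph problem whose vertices are the $N$ matrix entries. The general $\tilde O(N^{2/5})$-approximation for 3-uniform minimum $p$-union [5] does not improve on $N^{1/4}$. With a dense operand, the problem is close to edge partitioning of graphs [9].

Our main debt is to the densest $k$-subgraph algorithm of Bhaskara et al. [4], which alternately grows a candidate set and restricts it by guessing a vertex of the hidden solution. Section 4.5 is an entropic version of their argument with a budget on edges. General products need more, because a segment must reuse entries of all three matrices at once. We also use the uniform partitions of Alon et al. [1], greedy covering [7], and conditionally independent copies of random variables as in [14].

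## 3 I/O Complexity Bounds through Dense Segments

### 3.1 Preliminaries

For a set of tuples $S$ and a set of coordinates $X$, let $S_X$ be the projection of $S$ onto $X$.

**Definition 3.1.** The *footprint* of a nonempty $S\subseteq\mathcal F$ is $\partial S=|S_{ij}|+|S_{jk}|+|S_{ik}|$, and its *intensity* is $|S|/\partial S$. For nonempty $T\subseteq\mathcal F$, let $d_M(T)$ be the largest intensity of a subset of $T$ with footprint at most $3M$.

**Fact 3.2** (after [11]). If a processor moves $q$ words, its flops can be partitioned into sets whose footprints are each at most $3\min\{M,q\}$ and sum to at most $3q$.

*Proof.* Cut the execution into $\lceil q/M\rceil$ segments of at most $M$ transfers. An input used in a segment is loaded during it or is resident at its start. An output updated in a segment is stored during it or is resident at its end. The first segment starts with empty memory, and the last must store all its updates. This gives the bound on each footprint, and a total of at most $q+2M(\lceil q/M\rceil-1)\le3q$. ∎

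Intersecting these sets with any nonempty $T\subseteq\mathcal F$ gives
$$Q^*\ge\frac{|T|}{3\,d_M(T)}.\tag{3.1}$$
As [8] observes, the choice $T=\mathcal F$ can be poor, because one small dense block makes $d_M(\mathcal F)$ large. We therefore need to find a good $T$ and to bound $d_M(T)$ from above.

### 3.2 Serial Bounds

One subroutine does both jobs. We may assume $M\le N$, since more memory does not help. A *$\rho$-oracle* takes a nonempty $T\subseteq\mathcal F$ and returns $S\subseteq T$ with $\partial S\le M$ and intensity at least $d_M(T)/\rho$. Let $L_k$ be the number of columns of $B$. Section 4 proves the following.

**Theorem 3.3.** There are deterministic $\rho$-oracles with

- (a) $\rho=\tilde O(N^{1/6})$, in time $\tilde O(NF)$;
- (b) $\rho=\tilde O(N^{1/7.01})$, in polynomial time;
- (c) $\rho=\tilde O(N^{1/n})$ for any fixed $7<n<8$, in polynomial time, on sets of the form $T=E\times[L_k]$.

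Our main result follows from it.

**Theorem 3.4.** Given the sparsity structures of $A$ and $B$ and the memory size $M$, a deterministic algorithm computes a number $\underline Q(M)$ and a schedule of cost $\overline Q$ such that
$$\underline Q(M)\le Q^*\le\overline Q\le\Gamma\cdot\underline Q(M),$$
where

- (a) $\Gamma=\tilde O(N^{1/6})$, in time $\tilde O(NF^2)$;
- (b) $\Gamma=O(N^{1/7})$, in polynomial time;
- (c) $\Gamma=O(N^{1/8+\varepsilon})$ if $B$ is dense, in polynomial time for each fixed $\varepsilon>0$.

*Proof.* Start with $T_1=\mathcal F$. In round $r$, call the oracle on $T_r$ and obtain a set $S$ of intensity $\kappa_r$.

In cases (a) and (b), let $S_r=S$. Loading its entries, executing it and storing its partial sums costs at most $2|S_r|/\kappa_r$.

In case (c), let $E^k=\{(i,j):(i,j,k)\in S\}$, and let $v_k$ be the number of rows plus columns that $E^k$ meets. Since $\sum_kv_k\le\partial S$, some nonempty $E^k$ has $|E^k|\ge\kappa_rv_k$. Let $S_r=E^k\times[L_k]$, so that the remaining flops keep their product form. Hold $E^k$ in fast memory and process one column at a time. This fits in $\partial S\le M$ words. As $\kappa_r\le L_k$, it costs at most $|E^k|+2L_kv_k\le3|S_r|/\kappa_r$.

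Set $T_{r+1}=T_r\setminus S_r$, continue until no flop is left, and output
$$\underline Q(M)=\max_r\frac{|T_r|}{3\rho\kappa_r}\le\max_r\frac{|T_r|}{3\,d_M(T_r)}.\tag{3.2}$$
By (3.1) this is a lower bound. The schedule costs at most
$$\sum_r\frac{3|S_r|}{\kappa_r}\le9\rho\,\underline Q(M)\sum_r\frac{|S_r|}{|T_r|}\le9\rho(1+\ln F)\,\underline Q(M).$$
There are at most $F\le N^2$ rounds. In (b), and in (c) with $n$ close to 8, the slack in the exponent absorbs the logarithms. ∎

Each round gives a valid lower bound, so the computation can be stopped early. The case of dense $A$ follows by transposition.

### 3.3 Parallel Bounds

A processor that communicates little cannot use all of its memory. We account for this by trying several memory sizes. Let $\mathcal M=\{\min(3\cdot2^\ell,M,N):\ell\ge0\}$ and
$$\underline Q_P=\min_{M'\in\mathcal M}\ \max\Big\{\frac{M'}2,\ \frac{\underline Q(M')}P\Big\}.$$

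**Theorem 3.5.** In each case of Theorem 3.4, and for every $P$, we have $\underline Q_P\le Q^*_{\max}\le O(\Gamma)\,\underline Q_P$. The bound and a schedule attaining the upper estimate are obtained from $O(\log N)$ runs of the serial algorithm.

*Proof.* Take an execution with maximum per-processor cost $q$; necessarily $q\ge3$. Let $M'$ be the least element of $\mathcal M$ that is at least $\min\{q,M,N\}$. Then $q\ge M'/2$. No footprint exceeds $N$, so Fact 3.2 partitions $\mathcal F$ into sets of footprint at most $3M'$ and total footprint at most $3Pq$. Hence $Pq\ge|T|/(3d_{M'}(T))$ for every $T$, and (3.2) gives $q\ge\underline Q(M')/P$.

Conversely, take the serial schedule for the minimizing $M'$. Cut it into $P$ consecutive pieces of nearly equal cost, one per processor. Each processor loads the memory contents at the start of its piece and stores them at the end. Its cost is at most $\lceil\Gamma\underline Q(M')/P\rceil+2M'$. ∎

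## 4 Sparse Bounds

Each oracle lists candidate sets of flops, possibly too large for fast memory, and samples a segment from the best one. The analysis shows that a segment of high intensity forces some candidate to be good.

### 4.1 Sampling and regular partitions

For a nonempty $R\subseteq\mathcal F$, write $f=|R|$, $a=|R_{ij}|$, $b=|R_{jk}|$, $c=|R_{ik}|$, and define
$$\nu(R)=\min\Big\{\frac fa,\ \frac fb,\ \frac fc,\ f\sqrt{\frac M{abc}}\Big\}.$$

**Lemma 4.1.** In time $\tilde O(NF)$ one can find $S\subseteq R$ with $\partial S\le M$ and intensity $\Omega(\max\{1,\nu(R)\})$.

*Proof.* Let $\tau=\lfloor\nu(R)/13\rfloor$. If $\tau=0$, return one flop. Otherwise keep each value of $i$, $j$ and $k$ independently, with probabilities
$$p_i=\tau b/f,\qquad p_j=\tau c/f,\qquad p_k=\tau a/f.$$
Each projection retains $w=\tau^2abc/f^2$ pairs in expectation. The Loomis–Whitney inequality $f^2\le abc$ and the definition of $\nu$ give $1\le w\le M/169$.

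Call a value of $i$ *heavy* for $R_{ij}$ if it occurs in more than $12w/p_j$ pairs of $R_{ij}$. There are at most $1/(12p_i)$ such values. Each lies in at most $b$ flops, so together they account for at most $f/12$ flops. Define heaviness in the same way for all six choices of a projection and one of its indices. At least $f/2$ flops have no heavy index.

Let $S$ consist of those flops with no heavy index whose three indices are kept. Let $\Phi\ge\partial S$ count the retained pairs in the three projections of $R$. Then $\mathbb E\Phi=3w$ and $\mathbb E|S|\ge\tau w/2$.

Conditioned on a given flop being in $S$, each projection retains at most $w+12w+12w+1\le26w$ pairs in expectation. Thus $\mathbb E[|S|\Phi]\le78w\,\mathbb E|S|\le\frac M2\mathbb E|S|$, and
$$\mathbb E\Big[|S|\Big(1-\frac\Phi M\Big)-\frac{\tau\Phi}{13}\Big]\ge\frac{\tau w}4-\frac{3\tau w}{13}>0.$$
An outcome with positive value has $\Phi<M$ and $|S|>\tau\Phi/13$. The method of conditional expectations finds one. There are $O(N)$ choices to fix, and each expectation takes $O(F)$ operations using row and column sums of the current probabilities. ∎

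Call a relation $\mathcal C$ *regular* if, for all coordinate sets $X\subseteq Y$, every element of $\mathcal C_X$ has $\lesssim|\mathcal C_Y|/|\mathcal C_X|$ extensions in $\mathcal C_Y$. We need a simple form of the partition theorem of [1].

**Lemma 4.2.** A relation $\mathcal R$ of fixed arity and size $N^{O(1)}$ can be partitioned into $\tilde O(1)$ regular classes in time $\tilde O(|\mathcal R|)$.

*Proof.* Label each tuple by the vector $(c_X)_X$, where $c_X$ is the floor of $\lg$ of the number of tuples that agree with it on $X$. There are at most $\Lambda=\tilde O(1)$ labels. The tuples $\mathcal C$ with the most common label satisfy
$$\frac{|\mathcal R|}{2\Lambda}\,2^{-c_X}\le|\mathcal C_X|\le|\mathcal R|\,2^{-c_X}.$$
An element of $\mathcal C_X$ has at most $2^{c_X+1-c_Y}\le4\Lambda|\mathcal C_Y|/|\mathcal C_X|$ extensions. Remove $\mathcal C$, relabel and repeat. This ends after $O(\Lambda\log N)$ rounds. ∎

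**Setup common to the three oracles.** Partition $T$ into regular classes. Each class is a candidate, and further candidates are generated from each class as described below. Apply Lemma 4.1 to the candidate with the largest $\nu$. The result has intensity $\Omega(\kappa)$, where $\kappa=\max\{1,\max_R\nu(R)\}$ and $R$ ranges over the candidates.

For the analysis, take a set attaining $d_M(T)$. Its intersection $S$ with some class $T'$ has intensity $d\gtrsim d_M(T)$. While some entry is used by a positive number of flops of $S$ that is less than $d$, delete those flops. Fewer than $d\,\partial S=|S|$ flops are deleted in total. We are left with a nonempty *hidden set* $S^*\subseteq T'$ such that $\partial S^*\le3M$ and every entry used by $S^*$ is used by at least $d$ of its flops.

It remains to bound $\gamma=d/\kappa$. We may assume that $N$ is large and $\gamma\ge N^{1/8}$, as otherwise all parts of Theorem 3.3 hold. In particular, any quantity that is $\gtrsim d$ exceeds $\kappa$.

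Let $D_i$ be the largest number of values of $i$ that complete one pair $(j,k)$ in $T'$, and define $D_j,D_k$ likewise. All three are at least $d$. By regularity, the first three terms of $\nu(T')$ exceed $\kappa$, so the fourth is at most $\kappa$. Its square is $M(f/b)(f/c)/a$. By symmetry,
$$D_iD_j,\ D_jD_k,\ D_iD_k\ \lesssim\ N\kappa^2/M.\tag{4.1}$$

### 4.2 Neighborhood bounds

To *expand* a set $W$ of entries of one matrix, take the flops of $T'$ that use an entry of $W$ and partition them into regular classes. For each $(i,j)\in T'_{ij}$, the first oracle expands
$$W_0=\{(i',k):(i,j,k)\in T',\ (i',j,k)\in T'\}.$$
It then expands the three projections of every resulting class. All classes obtained are candidates. This takes time $\tilde O(NF)$.

*Proof of Theorem 3.3(a).* Let $p(W)\le3M$ be the number of entries of $W$ used by $S^*$, and suppose $p(W)\ge1$. Some class $R$ in the expansion of $W$ contains $\gtrsim p(W)d$ flops of $S^*$. These use at most $p(W)$ entries of $W$, so by regularity the term of $\nu(R)$ for that matrix exceeds $\kappa$.

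Let $W'$ be the larger of the other two projections of $R$, and let $X=|R|/|W'|$. Since $\nu(R)\le\kappa$, either $X\le\kappa$ or $MX^2/|W|\le\kappa^2$. Using regularity once more,
$$X\le\kappa\max\{1,\sqrt{|W|/M}\},\qquad p(W')\gtrsim p(W)\,d/X.$$

Choose $(i,j)\in S^*_{ij}$, so that $p(W_0)\ge d^2$ and $|W_0|\le D_iD_k$. Two applications of this step give sets $W_1,W_2$ and ratios $X_0,X_1$ with
$$M\gtrsim\frac{d^3}{X_0},\qquad M\gtrsim\frac{d^4}{X_0X_1},\qquad|W_1|\le\frac{D_iD_jD_k}{X_0}.$$

If $|W_0|>M$, then (4.1) gives $X_0\lesssim\kappa^2\sqrt N/M$, so $\gamma^3\lesssim\sqrt N$. Otherwise $X_0\le\kappa$, so $M\gtrsim\gamma^3$, and two cases remain.

- If $|W_1|\le M$, then $X_1\le\kappa$ and $M\gtrsim\gamma^4$. As $d^2\le D_iD_j$, (4.1) gives $\gamma^2M\lesssim N$. Hence $\gamma^6\lesssim N$.
- If $|W_1|>M$, then (4.1) gives $X_0X_1\le\kappa\sqrt{X_0D_iD_jD_k/M}\lesssim\kappa^3N^{3/4}M^{-5/4}$. Hence $\gamma^{16}M\lesssim N^3$, and so $\gamma^{19}\lesssim N^3$.

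In every case $\gamma\lesssim N^{1/6}$. ∎

### 4.3 Entropies of many flops

To go further we study many overlapping flops at once.

**Definition 4.3.** The *template* $\mathcal H_0$ is a single *cell*, consisting of three vertices of types $i,j,k$. An *edge* is a pair of vertices in a common cell. Round $\ell+1$ forms $\mathcal H_{\ell+1}$ by attaching to every edge of $\mathcal H_\ell$ a new vertex of the missing type, which creates a new cell.

Fix a large constant $r$. Consider all assignments of indices to the vertices of $\mathcal H_r$ that send every cell to a flop of $T'$, and partition them into regular classes. For a class $\mathcal C$ and disjoint vertex sets $X,U$, a *slice* is the set of values taken by $X$ in the tuples of $\mathcal C$ with one fixed value on $U$.

The second oracle uses every slice of every cell as a candidate. The third also uses $E'\times[L_k]$ for every slice $E'$ of an edge of type $ij$; this lies in $T$ when $T=E\times[L_k]$. For fixed $r$ both take polynomial time.

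For the analysis, draw an assignment as follows. Send the first cell to a flop of $S^*$. Then give each new vertex, in order, a uniformly random index among those completing its edge to a flop of $S^*$. Some class $\mathcal C$ has probability $\pi\gtrsim1$. Let $H$ denote Shannon entropy under the distribution conditioned on $\mathcal C$.

Fix $n\in(7,8)$, and suppose that $\gamma\ge N^{1/n}$ for a sequence of inputs with $N\to\infty$. With $u=(\lg N)/n$, define
$$g(X)=\frac{H(X)-|X|\lg\kappa}u,\qquad h(X)=\frac{\lg|\mathcal C_X|-|X|\lg\kappa}u,$$
$$m=\frac{\lg(M/\kappa^2)}u,\qquad\Delta_v=\frac{\lg(D_v/\kappa)}u,$$
where $D_v$ is $D_i$, $D_j$ or $D_k$ according to the type of $v$. Thus $g$ measures the hidden set and $h$ measures the candidates. Write $h(X|U)=h(XU)-h(U)$, and likewise for other set functions.

These finitely many quantities are bounded, since $1\le\kappa\le d\le N$. Pass to a subsequence on which they converge, and use the same names for the limits. Polylogarithmic factors vanish in the limit.

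**Lemma 4.4.** The limits satisfy the following, with conditioning sets always disjoint from the sets being measured.

- **(E1)** $g(v|U')\le h(v|U')\le h(v|U)$ for $U\subseteq U'$.
- **(E2)** If the edge $e$ and the set $U$ lie in $\mathcal H_\ell$, and $z$ is attached to $e$ in round $\ell+1$, then $1\le g(z|eU)\le h(z|eU)\le\Delta_z$.
- **(E3)** $g(e|U)\le m$ for every edge $e$. If $X$ is a vertex or an edge, then $|g(X|U)|,|h(X|U)|\le2n$.
- **(E4)** $\Delta_x\ge1$, and $\Delta_x+\Delta_y\le n-m$ for distinct types. Also $m\ge2$.
- **(E5)** If $xyz$ is a cell and $h(x|yzU)$, $h(y|xzU)$, $h(z|xyU)$ are all positive, then
$$h(x|yzU)+h(y|xzU)\le h(xy|U)-m.$$
- **(E6)** For the third oracle: if $xy$ is an edge of type $ij$ and $h(x|yU)$, $h(y|xU)$ are positive, then $h(x|U)-h(x|yU)\ge m$.

*Proof.* A conditional entropy is at most the logarithm of the maximum number of extensions. That maximum cannot grow when more coordinates are fixed, and by regularity it matches the average. This gives (E1).

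The conditioned distribution has KL divergence $\lg(1/\pi)$ from the original one. By the chain rule, the contribution of $z$ is at most $\lg(1/\pi)$. In the original distribution, each value of $z$ has probability at most $1/d$ given all earlier vertices. Hence $H(z\mid\text{all earlier vertices})\ge\lg d-\lg(1/\pi)$, which gives the lower bound in (E2). The upper bound follows from the definition of $D_z$.

An edge takes at most $3M$ values in $S^*$, and a vertex or edge takes at most $N$ values in $T'$. This gives (E3).

The bounds on $\Delta$ in (E4) follow from $D_v\ge d$ and (4.1). For the last claim, take an edge $xy$ of $\mathcal H_0$, the vertex $z$ attached to it in round 1, and the vertex $x'$ attached to $yz$ in round 2. Then $m\ge g(zx'|xy)\ge2$.

For (E5), the largest slice $R$ has size $f\ge|\mathcal C_{xyzU}|/|\mathcal C_U|$. By regularity, its projection onto an edge $e$ has size $\lesssim|\mathcal C_{eU}|/|\mathcal C_U|$. The hypothesis makes the first three terms of $\nu(R)$ exceed $\kappa$ for large $N$. So $Mf^2\le\kappa^2abc$, and in the limit
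$$m+2h(xyz|U)\le h(xy|U)+h(yz|U)+h(xz|U).$$
This rearranges to (E5).

For (E6), apply the same reasoning to $E'\times[L_k]$, where $E'$ is the largest slice, noting that $L_k\ge d>\kappa$. It gives $M|E'|\le\kappa^2|E'_i||E'_j|$, and hence $m+h(xy|U)\le h(x|U)+h(y|U)$. ∎

If these inequalities are inconsistent for some fixed $r$, then $\gamma<N^{1/n}$ for all large $N$. The oracle then has $\rho=\tilde O(N^{1/n})$.

### 4.4 General products

We choose an edge and a conditioning set that nearly maximize a weighted difference of $g$ and $h$. Neither attaching vertices nor fixing them can improve this choice by much, and we show that this contradicts (E5).

*Proof of Theorem 3.3(b).* Let $n=7.01$, and put
$$\lambda=\frac{7.02-m}2,\qquad\psi=\lambda g-h,\qquad K=(\lambda-1)m.$$
By (E4) and (E1), for $x,y$ of distinct types,
$$1<\lambda\le2.51,\qquad\Delta_x+\Delta_y\le2\lambda-0.01,\qquad\psi(v|U)\le(\lambda-1)h(v|U).\tag{4.2}$$
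Substituting $m=7.02-2\lambda$ gives
$$K-\tfrac32\lambda=0.0488-2(\lambda-1.88)^2,\qquad K-(\lambda+1)=0.02005-2(\lambda-2.005)^2.$$
Therefore
$$K\le\min\{\tfrac32\lambda,\ \lambda+1\}+0.05.\tag{4.3}$$

**States.** A *state of level $\ell$* is a pair $(e,U)$, where $e$ is an edge of $\mathcal H_\ell$ and $U$ is a set of vertices of $\mathcal H_\ell$ disjoint from $e$. Its *score* is $\psi(e|U)-\Delta_z/2$, where $z$ has the type missing from $e$.

Let $\Psi_\ell$ be the best score at level $\ell$. This sequence is nondecreasing, and by (E3) and (E4) it is bounded by an absolute constant. So if $r$ is a large enough absolute constant, some $\ell\le r-3$ has $\Psi_{\ell+3}\le\Psi_\ell+0.001$. Fix this $\ell$. The *deficit* $\delta(s)$ of a state $s$ is $\Psi_{\ell+3}$ minus its score. It is nonnegative for states of level at most $\ell+3$.

For a state $s=(e,U)$ of level $\ell'\in\{\ell,\ell+1\}$, we use the following notation and omit the conditioning on $U$.

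- The vertex attached to $e$ in round $\ell'+1$ is $z$.
- The edge is $e=xy$, named so that $h(x|yz)\le h(y|xz)$.
- The vertex attached to $yz$ in round $\ell'+2$ is $x'$.
- $Z=h(z|xy)$ and $Z'=h(x'|yz)$. Both are at least 1 by (E2).

Define the *surplus* $w(s)=h(xy)-h(x|yz)-m$. By the chain rule,
$$h(yz)=m+w(s)+Z.\tag{4.4}$$

**Claim.** If $w(s)\ge0$, then $w(s)\le0.1+2\delta(s)$.

Write $w=w(s)$ and $\delta=\delta(s)$. By (E1) and (E2),
$$\psi(xyzx')\ge\psi(xy)+2\lambda-Z-Z'.$$
The states $(xy,U\cup\{z,x'\})$ and $(xz,U\cup\{y,x'\})$ have nonnegative deficit. With $\eta=(\Delta_y-\Delta_z)/2$, this says
$$\psi(xy|zx')\le\psi(xy)+\delta,\qquad\psi(xz|yx')\le\psi(xy)+\delta+\eta.$$
Subtracting each of these from the previous inequality gives
$$\psi(zx')\ge2\lambda-Z-Z'-\delta,\qquad\psi(yx')\ge2\lambda-Z-Z'-\delta-\eta.$$
By (E3), $g(zx')\le m$. By (4.4), $h(zx')=m+w+Z+Z'-h(y|zx')$. Similarly $g(yx')\le m$ and $h(yx')=m+w+Z+Z'-h(z|yx')$. Substituting,
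$$K\ge2\lambda+w-\delta-h(y|zx'),\tag{4.5}$$
$$K\ge2\lambda+w-\delta-h(z|yx')-\eta.\tag{4.6}$$

We have $\eta\le\lambda-\Delta_z\le\lambda-1$. So if either $h(y|zx')$ or $h(z|yx')$ is nonpositive, then $K\ge\lambda+1+w-\delta$.

Otherwise (E5) applies to the cell $yzx'$. Together with (4.4) it gives $h(y|zx')+h(z|yx')\le w+Z\le w+\Delta_z$. Averaging (4.5) and (4.6),
$$K\ge2\lambda+\frac w2-\delta-\frac{\Delta_y+\Delta_z}4\ge\frac32\lambda+\frac w2-\delta.$$
In both cases (4.3) yields $w/2-\delta\le0.05$, which proves the claim.

**Two applications of the claim.** Let $s_0=(xy,U)$ attain $\Psi_\ell$, so that $\delta(s_0)\le0.001$. Let $s_1=(yz,U)$, a state of level $\ell+1$. Since $\psi(yz)=\psi(xy)+\psi(z|xy)-\psi(x|yz)$, (E2) and (4.2) give
$$0\le\delta(s_1)\le\delta(s_0)-\lambda+\frac{\Delta_x+\Delta_z}2+\psi(x|yz)\le-0.004+(\lambda-1)h(x|yz).\tag{4.7}$$
Thus $h(y|xz)\ge h(x|yz)>0$, and (E5) gives $w(s_0)\ge h(y|xz)\ge h(x|yz)$. The claim for $s_0$ now shows that $h(x|yz)\le0.102$. By (4.7), $\delta(s_1)\le1.51\cdot0.102<0.155$.

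By (4.4), $h(yz)-m\ge1$. By (E5), the smaller of $h(y|zx')$ and $h(z|yx')$ is either nonpositive or at most $(h(yz)-m)/2$. Hence
$$w(s_1)\ge\frac{h(yz)-m}2\ge0.5.$$
But the claim for $s_1$ gives $w(s_1)\le0.1+2\cdot0.155=0.41$, a contradiction. ∎

### 4.5 One dense operand

With (E6), a single vertex can take the place of an edge.

*Proof of Theorem 3.3(c).* Let $\eta=(8-n)/4$, $\lambda=(n-m)/2+\eta>1$ and $\psi=\lambda g-h$. Fix a small $\xi\in(0,\eta)$ depending only on $n$.

Let $k_0$ be the vertex of type $k$ in $\mathcal H_0$. A state is now a pair $(x,U)$ such that $xk_0$ is an edge, $k_0\in U$ and $x\notin U$. Its score is $\psi(x|U)+\Delta_x/2$. Scores are bounded independently of $r$. So for large $r$, some state $(x,U)$ of level $\ell\le r-2$ has score within $\xi$ of the best at level $\ell+1$. Let $y$ be attached to $xk_0$ in round $\ell+1$, and $x'$ to $yk_0$ in round $\ell+2$. We again omit $U$.

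Comparison with the state $(y,U)$ gives
$$\psi(x|y)\ge\psi(y|x)+\frac{\Delta_y-\Delta_x}2-\xi\ge\lambda-\frac{\Delta_x+\Delta_y}2-\xi\ge\eta-\xi>0.$$
So $h(x|y)>0$ by (E1). Also $h(y|x)\ge1$, so (E6) applies. Comparison with the state $(x,U\cup\{y\})$ then gives
$$m\le h(x)-h(x|y)\le\lambda\big(g(x)-g(x|y)\big)+\xi=\lambda\big(g(y)-g(y|x)\big)+\xi.$$
Here $g(y|x)\ge1$ and $g(y)=g(yx')-g(x'|y)\le m-1$. Thus $m\le\lambda(m-2)+\xi$, that is, $(\lambda-1)(m-2)\ge2-\xi$. By the AM–GM inequality,
$$8-2\eta=m+2\lambda=4+(m-2)+2(\lambda-1)\ge4+2\sqrt{4-2\xi}.$$
This is false for small enough $\xi$. ∎

## 5 Comparison with the Single-Flop Program

In this section $h$ has its meaning from [8]. It is a function on subsets of $\{i,j,k,s\}$ that obeys the Shannon inequalities (a *polymatroid*), where $s$ identifies a segment.

The serial program minimizes $h(s)$ subject to $h(ijk)=\lg F$, $h(s|ijk)=0$, a memory constraint and sparsity constraints. It reports $M(2^{h(s)}-1)$. The stronger of its two memory constraints is
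$$2^{h(ij|s)}+2^{h(jk|s)}+2^{h(ik|s)}\le2M.$$
The parallel program adds a variable $p$ with $h(p)\le\lg P$ and $h(p|s)=0$, and uses $h(s|p)$ in place of $h(s)$.

Apart from the conditional spectral inequality, every sparsity constraint in [8, §§4.1–4.4] involves only $i,j,k$. The authors note that some of the resulting bounds are dominated by the input and output size. A similar limit holds for all such constraints together.

**Theorem 5.1.** Impose either memory constraint, the conditional spectral inequalities, and any constraints on $i,j,k$ alone that hold for a uniformly random flop. Then the serial bound of [8] is $O(N+F/\sqrt M)$, and its parallel bound is $O((N+F/\sqrt M)/P)$.

*Proof.* We construct a feasible point. On $\{i,j,k\}$, let $h$ be the entropy function of a uniformly random flop. Let $x_v$ be the entropy of index $v$ given the other two, and let $x(X)=\sum_{v\in X}x_v$. Then $c=h-x$ is a polymatroid, and it takes one value $\omega$ on all pairs and on the triple.

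For $\theta\in[0,1]$ and $0\le y_v\le x_v$, both $h_1=\theta c+y$ and $h_2=h-h_1$ are polymatroids. Extend $h_1$ by making $s$ constant, extend $h_2$ by making $s$ equal to $(i,j,k)$, and add the two. The sum extends $h$ and satisfies
$$h(X|s)=h_1(X),\qquad h(s)=\lg F-h_1(ijk),\qquad h(s|ijk)=0.$$
The conditional spectral inequality is an upper bound on $\frac12(h(i|js)+h(j|is))$, and similarly for the other pairs. It follows by submodularity from its unconditional form, which a random flop satisfies.

It remains to make $h_1\le\mu:=\lg(2M/3)$ on every pair. Order the indices so that $x_1\le x_2\le x_3$.

- If $x_2+x_3\le\mu$, take $y=x$ and $\theta$ as large as allowed. Then $h(s)=0$ or $h(s)=\omega+x_2+x_3-\mu\le\lg N-\mu$.
- If $x_1\ge\mu/2$, take $\theta=0$ and every $y_v=\mu/2$. Then $h(s)=\lg F-3\mu/2$.
- Otherwise take $\theta=0$, $y_1=x_1$, $y_2=\min\{x_2,\mu/2\}$ and $y_3=\mu-y_2$. Then $h(s)=\lg F-x_1-\mu\le\lg N-\mu$.

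This proves the serial claim. For the parallel claim, split $h_2$ as $\beta h_2+(1-\beta)h_2$, where $\beta h(s)=\min\{h(s),\lg P\}$. Let $p$ equal $s$ in the summand $\beta h_2$ and be constant in the others. Then $h(s|p)=\max\{0,h(s)-\lg P\}$. ∎

The separating example is a random sparse matrix times a dense one, in the spirit of [10].

**Theorem 5.2.** There are instances with $N\to\infty$ and $B$ dense on which the bounds covered by Theorem 5.1 are smaller than $Q^*$ and $Q^*_{\max}$, respectively, by a factor $\Omega(N^{1/4}/\log N)$.

*Proof.* Let $M=q^2$. Let $A$ be $q^3\times q^3$, with each entry nonzero independently with probability $q^{-2}$, and let $B$ be a dense $q^3\times q$ matrix. With high probability $N=\Theta(q^4)$ and $F=\Theta(q^5)$. The bounds of Theorem 5.1 are then $O(q^4)$ and $O(q^4/P)$.

A set of $v\le3M$ rows and columns of $A$ spans at most $v^2/(4q^2)\le v$ nonzeros in expectation. Put $t=\lceil4\lg q\rceil$. For large $q$, the set spans at least $tv$ nonzeros with probability at most $(e/t)^{tv}\le q^{-4v}$. There are at most $(2q^3)^v$ sets of size $v$, so with high probability none does.

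Applying this to each column $k$ separately shows that $|S|\le t\,\partial S$ whenever $\partial S\le3M$. Fact 3.2 gives $Q^*\ge F/(3t)$ and $Q^*_{\max}\ge F/(3tP)$. ∎

On these instances, the three bounds of Theorem 3.4 exceed that of [8] by at least $N^{1/12}$, $N^{3/28}$ and $N^{1/8-\varepsilon}$, up to logarithmic factors. On other instances the bound of [8] may be the larger one. Taking the maximum of the two preserves our guarantees.

## 6 Discussion, Conclusion, and Future Work

We have reduced the worst-case gap between a polynomial-time lower bound and the true communication cost of SpGEMM from about $N^{1/4}$ to $O(N^{1/7})$. The first two oracles accept arbitrary sets of triples, so cases (a) and (b) also apply to masked products.

The $N^{1/7}$ and $N^{1/8+\varepsilon}$ results use very large templates, and we have not computed their constants. Only the $N^{1/6}$ method is a plausible starting point for an implementation, and we have not tested it.

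We do not prove that any of our exponents is optimal. There is a heuristic reason to expect a barrier at $1/8$. In Theorem 5.2, a subgraph of $A$ with about $q^{3/2}$ vertices and degree $q^{1/2}$ would fit in fast memory and give intensity about $N^{1/8}$. It would have the same log-density as $A$, which is the threshold at which the methods of [4, 6] stop detecting planted subgraphs. Whether $1/8$ can be reached for general products remains open.

## References

1. N. Alon, I. Newman, A. Shen, G. Tardos, N. Vereshchagin. Partitioning multi-dimensional sets in a small number of "uniform" parts. *European J. Combin.* 28, 2007.
2. G. Ballard, A. Buluç, J. Demmel, L. Grigori, B. Lipshitz, O. Schwartz, S. Toledo. Communication optimal parallel multiplication of sparse random matrices. SPAA 2013.
3. G. Ballard, A. Druinsky, N. Knight, O. Schwartz. Hypergraph partitioning for sparse matrix-matrix multiplication. arXiv:1603.05627, 2016.
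4. A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC 2010.
5. E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz, G. Rabanca. The densest $k$-subhypergraph problem. arXiv:1605.04284, 2016.
6. E. Chlamtáč, M. Dinitz, R. Krauthgamer. Everywhere-sparse spanners via dense subgraphs. FOCS 2012.
7. V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4, 1979.
8. G. Dinh, V. Goyal, R. Kimmerer, J. Demmel, Z. Zhang. Information-theoretic communication lower bounds for sparse matrix multiplication. arXiv:2611.40250, 2026.
9. O. Goldschmidt, D. Hochbaum, A. Levin, E. Olinick. The SONET edge-partition problem. *Networks* 41, 2003.
10. G. Greiner, R. Jacob. The I/O complexity of sparse matrix dense matrix multiplication. LATIN 2010.
11. J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. STOC 1981.
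12. R. Pagh, F. Silvestri. The input/output complexity of triangle enumeration. arXiv:1312.0723, 2013.
13. R. Pagh, M. Stöckel. The input/output complexity of sparse matrix multiplication. arXiv:1403.3551, 2014.
14. Z. Zhang, R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Trans. Inform. Theory* 44, 1998.
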